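\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Averaging One Layer at a Time Yields the Tangent Kernel\\ of Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nichani, Radhakrishnan and Uhler showed that the tangent kernel of an infinitely wide linear convolutional network of depth $D$ is $x^T\Theta_D y$, where $\Theta_D$ obeys a linear recursion in $D$. Their proof rests on the general recursion for convolutional tangent kernels and on the existence of the infinite-width limit. In this work, we give a short proof that assumes neither. Each layer's contribution to the kernel is the squared output averaged over that layer's weights, and the recursion follows by deleting the first layer. The same identity, together with the symmetry between channels, proves that the limit exists and gives an explicit error bound. We also include short proofs of the accompanying results on bias and variance.
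\end{abstract}

\section{Introduction}

In the limit of infinite width, a suitably scaled neural network trained by gradient descent behaves like kernel regression with the neural tangent kernel (NTK)~\cite{Jacot}. For convolutional networks, this kernel (the CNTK) is computed by a layer-by-layer recursion over pairs of pixels~\cite{Arora, Xiao20}.

Nichani, Radhakrishnan and Uhler~\cite{NRU} used the CNTK of \emph{linear} networks to model the effect of depth on test risk. Their main theorem~\cite[Theorem 1]{NRU} says that one more layer transforms the matrix of the kernel, up to a scalar, by the map $X\mapsto\sum_k B_k^TXB_k$, where the $B_k$ span the convolutional filters. Their proof tracks two matrix-valued kernels through the network and links them by a recursion quoted from~\cite{Xiao20}. It then unrolls the result into a sum over all length-$D$ products of the $B_k$, applies each of two output layers to this sum, and folds the sum back into a recursion. The computation concerns expectations; the passage to a deterministic kernel is taken from the literature.

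In this work, we prove the theorem from the definition of the network. We compute no derivatives, hidden-layer kernels or sums over paths. The only quantity we follow is the scalar $f(x)^2$, averaged over more and more of the weights. Our contributions are the following:
\begin{enumerate}
\item We derive the recursion, with its constants, from two one-line identities (Section~\ref{sec:cntk}). They hold at every finite width and cover flattening and pooling together. These two steps replace the whole computation in~\cite{NRU}, including the recursion it quotes.
\item We prove by a short symmetry argument that the finite-width kernel converges, so that no outside limit theorem is needed. With $C_\ell$ channels in layer $\ell$, the relative variance is at most $\prod_\ell(1+2/C_\ell)-1$.
\item For completeness, we prove the other numbered results of~\cite{NRU}, which concern regression with a linear kernel (Section~\ref{sec:regression}). This part is independent of the main theorem.
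\end{enumerate}

\section{Related Work}

\noindent\textbf{Infinite-Width Convolutional Networks.} The operator that propagates covariances through a convolutional layer appears in~\cite{Xiao18, Novak}. The CNTK was computed in~\cite{Arora, Xiao20}, and~\cite{Yang} proved convergence of the NTK for general architectures using tensor programs. These works allow nonlinear activations, whereas our argument relies on linearity. The model and the recursion studied here are due to~\cite{NRU}.\\

\noindent\textbf{Tangent Kernels at Finite Width.} Hanin and Nica~\cite{HaninNica} estimated the first two moments of the NTK of fully connected ReLU networks by summing over paths, and showed that its fluctuations are governed by the sum of the reciprocal widths. Littwin, Galanti and Wolf~\cite{LGW} proved a duality between the expected squared gradient in one layer and the expected squared output. Our first step is the conditional form of their identity. The closest convergence result is that of Andreassen and Dyer~\cite{AD}: at fixed depth, the NTK of a linear convolutional network with $C$ channels has variance $O(1/C)$. They decompose the network into fully connected networks and count Feynman diagrams, while we use the familiar invariance of a linear network under permutations and sign changes of its channels. Fluctuations of hidden-layer covariances in such networks were computed in~\cite{Aitchison}, and~\cite{Matveev} recently studied the variance of the nonlinear CNTK numerically.\\

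\noindent\textbf{Interpolation with Linear Kernels.} The bias-variance decomposition is a standard calculation~\cite{Hastie}, and our version differs from that of~\cite{NRU} only in presentation. That whitening minimizes the variance is the idea behind the ideal interpolator of~\cite{Muthukumar}; see also~\cite{Holzmuller}. Transformations minimizing the bias and the variance in the proportional limit were found in~\cite{Amari, WuXu}.

\section{The Effect of Depth in Linear Convolutional Networks}

We first define the network and state the recursion for its kernel, and then turn to regression. The notation follows~\cite{NRU}, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{The Linear CNTK Recursion}
\label{sec:cntk}

Fix matrices $B_1,\dots,B_r\in\R^{p\times p}$. For an ordinary convolution these are shifts, with zero or circular padding, but we assume nothing about them. A network of depth $D$ has $C_d$ channels in layer $d$, with $C_0=1$. On input $x^{(0)}_1=x\in\R^p$ it computes
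\begin{equation}\label{eq:net}
x^{(d)}_j=\frac{1}{\sqrt{C_{d-1}}}\sum_{i=1}^{C_{d-1}}\sum_{k=1}^r\theta^d_{ij;k}\,B_kx^{(d-1)}_i,
\qquad 1\le d\le D,\quad 1\le j\le C_d .
\end{equation}
Its output $f^D(x)$ is one of
\[
f^D_{flat}(x)=\frac{1}{\sqrt{pC_D}}\sum_{j=1}^{C_D}w_j^Tx^{(D)}_j\quad(w_j\in\R^p),
\qquad
f^D_{pool}(x)=\frac{1}{p\sqrt{C_D}}\sum_{j=1}^{C_D}w_j\,\mathbf 1^Tx^{(D)}_j\quad(w_j\in\R),
\]
according to whether it is a \emph{flattening} or a \emph{pooling} network. All weights are independent standard normal variables. Writing $J_p=\mathbf 1\mathbf 1^T$, we set
\[
(\kappa,\Theta_0)=(1/p,\ I_p)\ \text{ for flattening},\qquad
(\kappa,\Theta_0)=(1/p^2,\ J_p)\ \text{ for pooling}.
\]
In both cases the depth zero network satisfies $\E[f^0(x)^2]=\kappa\,x^T\Theta_0x$.\\

\noindent\textbf{The Infinite-Width Kernel.} The trained weights are $\bm\theta=(\theta^1,\dots,\theta^D)$. At finite width the tangent kernel is the random variable
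\[
\widehat K^D(x,y)=\left\langle\frac{\partial f^D(x)}{\partial\bm\theta},\frac{\partial f^D(y)}{\partial\bm\theta}\right\rangle ,
\]
and the CNTK $K^D(x,y)$ is its limit as $C_1,\dots,C_D\to\infty$. The following is \cite[Theorem 1]{NRU}, with explicit constants and with the existence of the limit as part of the conclusion.

\begin{theorem}\label{thm:main}
Let $\A(X)=\sum_{k=1}^rB_k^TXB_k$, and for $D\ge1$ let $\Theta_D=\kappa D\,\A^D(\Theta_0)$. For all $x,y\in\R^p$, the kernel $\widehat K^D(x,y)$ has mean $x^T\Theta_Dy$ at every width, and converges to this value in $L^2$ as $\min(C_1,\dots,C_D)\to\infty$. Thus $K^D(x,y)=x^T\Theta_Dy$ and
\[
\Theta_D=c_D\,\A(\Theta_{D-1}),
\]
where $c_1=\kappa$ and $c_D=D/(D-1)$ for $D\ge2$. The initial condition is $\Theta_0=I_p$ for flattening and $\Theta_0=J_p$ for pooling.
\end{theorem}

\noindent\textbf{Remarks.} The proof adds each new layer at the \emph{input}. Doing so replaces the mean squared output $q(x)$ by $\sum_kq(B_kx)$, which is exactly the action of $\A$ on quadratic forms. The output layer stays in place and enters only through the base case, so there is nothing to unroll. The factor $D$ appears because all $D$ trained layers contribute equally on average.\\

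\noindent\textbf{Remarks on Finite Width.} The proof gives the bound
\begin{equation}\label{eq:rate}
\Var\widehat K^D(x,x)\le\delta\,(x^T\Theta_Dx)^2,
\qquad
\delta:=\prod_{\ell=1}^D\Big(1+\frac{2}{C_\ell}\Big)-1 .
\end{equation}
The number $\delta$ depends neither on the image size nor on the filters, and it tends to zero whenever $\sum_\ell1/C_\ell\to0$, even if the depth grows. Equality holds when $D=p=r=1$. Like the theorem, this bound concerns the kernel at initialization.

\subsection{Over-parameterized Regression with Linear Kernels}
\label{sec:regression}

Let $n<p$, let $X\in\R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows, and let $Y=X\beta+\eta$ with independent noise $\eta\sim\mathcal N(0,\sigma^2I_n)$. For a positive semi-definite $\Theta$, such as $\Theta_D$, ridgeless regression with the kernel $x^T\Theta y$ gives
\[
\hat f(x)=x^T\Theta X^T(X\Theta X^T)^{-1}Y .
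\]
As this formula requires, we assume that $X\Theta X^T$ is almost surely invertible. The excess risk is $\mathcal R(\Theta;\beta)=\E[(x^T\beta-\hat f(x))^2]$, where $x\sim\mathcal N(0,\Sigma)$ is a new sample. Write $X=Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries, and put
\[
\tilde\Sigma=\Sigma^{1/2}\Theta\Sigma^{1/2},\qquad
P^\perp_{\Theta;X}=I-\Theta X^T(X\Theta X^T)^{-1}X,\qquad
\|v\|_\Sigma^2=v^T\Sigma v .
\]
The next three results carry the same numbers in~\cite{NRU}.

\begin{theorem}\label{thm:risk}
We have $\mathcal R(\Theta;\beta)=\mathcal B(\Theta;\beta)+\mathcal V(\Theta)$, where
\[
\mathcal B(\Theta;\beta)=\E\|P^\perp_{\Theta;X}\beta\|_\Sigma^2,
\qquad
\mathcal V(\Theta)=\sigma^2\,\E\Tr\big[(Z\tilde\Sigma Z^T)^{-2}Z\tilde\Sigma^2Z^T\big].
\]
\end{theorem}

The variance is smallest when the kernel whitens the data.

\begin{prop}\label{prop:variance}
We have $\mathcal V(\Theta)\ge\sigma^2\,\E\Tr[(ZZ^T)^{-1}]$. If $\sigma>0$ and $p\ge n+2$, the right side is $\sigma^2n/(p-n-1)$, and equality holds exactly when $\Theta$ is a multiple of $\Sigma^{-1}$.
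\end{prop}

The two side conditions, implicit in~\cite{NRU}, exclude only the cases in which both sides are zero or both are infinite. The bias, in turn, can only improve as the kernel aligns with $\beta$.

\begin{prop}\label{prop:bias}
For $0\le\lambda\le1$ we have $\mathcal B((1-\lambda)\Theta+\lambda\beta\beta^T;\beta)\le\mathcal B(\Theta;\beta)$, where at $\lambda=1$ the inverse is read as a pseudoinverse.
\end{prop}

\section{Discussion}

We derived the linear CNTK of~\cite{NRU} by averaging the squared output of the network over one layer at a time. One average gives that layer's contribution to the kernel, the full average gives the recursion, and each average in between changes the second moment by a factor of at most $1+2/C_\ell$. Linearity in each layer's weights is used throughout. A direction for future work is to find a comparable argument for nonlinear convolutional networks, where the experiments of~\cite{Matveev} suggest that the ratio of depth to width also controls the variance at critical initialization.

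\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Both $\widehat K^D(x,y)$ and $x^T\Theta_Dy$ are symmetric and bilinear, so by polarization we may take $y=x$. Write $\theta^{D+1}$ for the output weights $w$. For $S\subseteq\{1,\dots,D+1\}$, let $Q_S$ be the average of $f^D(x)^2$ over the weights $\theta^d$ with $d\in S$, the others being held fixed.

\medskip
\noindent\textbf{Step 1: The kernel is a sum of averages.}
The output is a linear form $a^T\theta^d$ in $\theta^d$, where $a$ depends only on the other weights. Its squared gradient in $\theta^d$ and its mean square over $\theta^d$ both equal $\|a\|^2$. Hence
\begin{equation}\label{eq:sum}
\widehat K^D(x,x)=\sum_{d=1}^DQ_{\{d\}},
\end{equation}
and every term has mean $q_D(x):=\E[f^D(x)^2]$.

\medskip
\noindent\textbf{Step 2: Delete the first layer.}
Let $g_j$ be the network of depth $D-1$, with widths $C_2,\dots,C_D$, obtained by taking channel $j$ of layer $1$ as the only input channel. By~\eqref{eq:net} and linearity,
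\[
f^D(x)=\frac{1}{\sqrt{C_1}}\sum_{j=1}^{C_1}\sum_{k=1}^r\theta^1_{1j;k}\,g_j(B_kx),
\qquad\text{so}\qquad
q_D(x)=\sum_{k=1}^rq_{D-1}(B_kx),
\]
because the $\theta^1_{1j;k}$ are orthonormal and independent of the $g_j$. Since $q_0(x)=\kappa\,x^T\Theta_0x$, induction gives $q_D(x)=\kappa\,x^T\A^D(\Theta_0)x$ for all widths. Therefore $\E\widehat K^D(x,x)=Dq_D(x)=x^T\Theta_Dx$.

\medskip
\noindent\textbf{Step 3: The kernel converges to its mean.}
Let $1\le\ell\le D$. Suppose that $S$ contains exactly one of $\ell$ and $\ell+1$, and call the other $e$. Split $\theta^e$ into vectors $\xi_1,\dots,\xi_{C_\ell}$, where $\xi_j$ holds the weights attached to channel $j$ of layer $\ell$. With the remaining weights fixed, $Q_S$ is a nonnegative quadratic form in $(\xi_1,\dots,\xi_{C_\ell})$.

The output is unchanged if we negate all weights into and out of one channel of layer $\ell$, or if we permute the channels of that layer. These operations preserve the law of the weights averaged in $Q_S$, so $Q_S$ is invariant under sign changes and permutations of the $\xi_j$. The sign changes force its off-diagonal blocks to vanish, and the permutations force its diagonal blocks to agree. Thus $Q_S=\sum_j\xi_j^TM\xi_j$ for some $M\succeq0$. Over $\theta^e$, this sum has mean $Q_{S\cup\{e\}}=C_\ell\Tr M$ and variance $2C_\ell\Tr(M^2)\le2C_\ell(\Tr M)^2$. Taking expectations over the remaining weights,
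\begin{equation}\label{eq:step}
\E[Q_S^2]\le\Big(1+\frac2{C_\ell}\Big)\,\E[Q_{S\cup\{e\}}^2].
\end{equation}

Start from $S=\{d\}$ and add $d-1,\dots,1$, followed by $d+1,\dots,D+1$. This applies~\eqref{eq:step} once for each $\ell$ and ends at the constant $q_D(x)$. Hence $\Var Q_{\{d\}}\le\delta\,q_D(x)^2$, where $\delta=\prod_\ell(1+2/C_\ell)-1$. The triangle inequality in $L^2$, applied to~\eqref{eq:sum}, now gives~\eqref{eq:rate}, and $\delta\to0$ as the widths grow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
With $H=\Theta X^T(X\Theta X^T)^{-1}$, the error is $x^T\beta-\hat f(x)=x^T(P^\perp_{\Theta;X}\beta-H\eta)$. Its mean square over $x$ and $\eta$ is $\|P^\perp_{\Theta;X}\beta\|_\Sigma^2+\sigma^2\|G\|_F^2$, where
\begin{equation}\label{eq:G}
G:=\Sigma^{1/2}H=\tilde\Sigma Z^T(Z\tilde\Sigma Z^T)^{-1}.
\end{equation}
Since $\|G\|_F^2=\Tr[(Z\tilde\Sigma Z^T)^{-2}Z\tilde\Sigma^2Z^T]$, averaging over $Z$ completes the proof.
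\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}

\begin{proof}
The matrix $G$ in~\eqref{eq:G} and $Z^+=Z^T(ZZ^T)^{-1}$ are both right inverses of $Z$. So the columns of $G-Z^+$ lie in $\ker Z$, which is orthogonal to the columns of $Z^+$, and
\[
\|G\|_F^2=\Tr[(ZZ^T)^{-1}]+\|G-Z^+\|_F^2 .
\]
This proves the inequality. Each diagonal entry of $(ZZ^T)^{-1}$ is the reciprocal of the squared distance from one row of $Z$ to the span of the others. That squared distance is $\chi^2_{p-n+1}$, so for $p\ge n+2$ the entry has mean $1/(p-n-1)$.

Under the side conditions, equality holds exactly when $G=Z^+$ almost surely, which is the case if $\tilde\Sigma=cI$. Conversely, $G=Z^+$ puts $\tilde\Sigma z_1$ in the span of the rows $z_1,\dots,z_n$ of $Z$. If $z_1$ and $\tilde\Sigma z_1$ are linearly independent, this event has probability zero given $z_1$, because $n<p$. Hence almost every vector is an eigenvector of $\tilde\Sigma$, so one of its finitely many eigenspaces is all of $\R^p$. Thus $\tilde\Sigma=cI$, where $c\ne0$ because $Z\tilde\Sigma Z^T$ is invertible, and $\Theta=c\Sigma^{-1}$.
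\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}

\begin{proof}
For $\lambda<1$, rescale the new matrix to $\Theta'=\Theta+t\beta\beta^T$ with $t\ge0$, which does not change the predictor. The residual $v=P^\perp_{\Theta;X}\beta$ is the unique vector in $\ker X$ such that $\beta=v+\Theta X^Ta$ for some $a$. Since $Xv=0$, the number $s:=\beta^TX^Ta=a^TX\Theta X^Ta$ is nonnegative, and
\[
(1+ts)\,\beta=v+\Theta'X^Ta .
\]
By the same characterization, $P^\perp_{\Theta';X}\beta=v/(1+ts)$, whose $\Sigma$-norm is at most that of $v$. (In~\cite{NRU} this factor is obtained from the Woodbury identity.) Now square and average over $X$.

For $\lambda=1$ the bias is zero. Indeed, either $X\beta\ne0$ almost surely and the residual vanishes, or $\|\beta\|_\Sigma=0$ and the residual is $\beta$.
\end{proof}

\end{document}
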